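# The Reliability Function of Multi-player Bandit Communication with No Collision Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a multi-player multi-armed bandit can signal to each other by colliding on purpose. Shi et al. (2020) observed that, when collisions are not sensed, these signals pass through a Z-channel, and they protected them with one-way codes. We determine the best error exponent that any protocol can achieve in their model. At every rate below capacity it equals the sphere-packing exponent of the Z-channel, so even a noiseless feedback link would not improve it. As the rate tends to zero, it is four times the exponent of the best one-way code. The optimal protocol is deterministic and uses two arms, and its only feedback is the sender's own noisy reward. The same protocol has positive rate against any fraction $\tau<1$ of adversarially zeroed rewards, whereas one-way codes stop at $1/4$. It also lets any fixed number of players exchange all their statistics in at most three times the time needed to send a single bit, asymptotically.

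## 1 Introduction

Many strong algorithms for the decentralized multi-player multi-armed bandit (MP-MAB) problem rely on implicit communication. Following Boursier and Perchet (2019), a player transmits by pulling or avoiding another player's arm. If collisions are sensed, this gives a noiseless link. In the no-sensing model, a player who receives zero cannot tell whether she collided or was unlucky.

Shi et al. (2020) identified this link as a Z-channel. Their EC-SIC algorithm keeps the receiver on one arm while the sender plays a codeword. The length of each communication phase is then governed by Gallager's random coding exponent $E_r$. Random coding has since been applied to collision-dependent rewards (Shi and Shen, 2021a) and to the two-way "bandit channel" (Zhang et al., 2025, 2026b).

These are achievability results for non-adaptive codes. Bandit players can do more, because both can move and both observe rewards. This matters most at low rates, where bandit algorithms operate: they send a few bits and need an error probability near $1/T$. Noiseless feedback helps greatly at such rates, but here the backward link is as noisy as the forward link and uses the same pulls. We therefore ask *how reliably players without collision information can communicate, over all protocols*.

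We answer this question exactly with the shadow-and-evade (SHADE) protocol.

- The optimal exponent is the sphere-packing exponent $E_{sp}(R)$ at every rate below capacity (Theorem 2). Random codes attain this value only above the critical rate.
- Against adversarial rewards, SHADE achieves the rate that Deppe et al. (2020) obtained with noiseless feedback (Corollary 1).
- A complete exchange of short messages among $M$ players has an exponent within a factor $M/\lfloor M/2\rfloor\le 3$ of that of a single bit (Theorem 4).

**Table 1: Error exponents of implicit communication**

| Setting | Reference | Rate $R$ | Vanishing rate |
|---|---|---|---|
| One-way random code | Shi et al. (2020) | $E_r(R)$ | $\log\frac{2}{1+\sqrt q}\le\kappa/4$ |
| Best one-way code | Shannon et al. (1967) | $\le\kappa/4$ | $\kappa/4$ |
| Noiseless feedback link | Nakiboğlu (2019) | $\le E_{sp}(R)$ | $\le\kappa$ |
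| Best collision protocol | this paper | $E_{sp}(R)$ | $\kappa$ |
| Exchange between two players | Zhang et al. (2026b) | | $\ge\log\frac{2}{1+\sqrt q}$ |
| Exchange among $M$ players | this paper | | $\ge\frac{\lfloor M/2\rfloor}{M}\kappa$ |

*All arms are Bernoulli with mean $\mu_{\min}$. Here $q=1-\mu_{\min}$ and $\kappa=\log(1/q)$.*

## 2 The No-Sensing Communication Problem

There are $K$ arms and $M$ players, with $2\le M\le K$. In round $t$, arm $k$ produces $X_k(t)\in[0,1]$. A player who pulls $k$ observes $X_k(t)$ if she is alone on that arm, and $0$ otherwise. She observes nothing else. We work in the situation that follows the initialization phase of EC-SIC.

**Assumption 1.**
1. Rewards are independent across arms and rounds. Each arm has a fixed unknown distribution whose mean is at least a known $\mu_{\min}\in(0,1)$.
2. The players share a clock, know $M$, and have distinct ranks. Player $j$ has arm $j$ as her home arm.

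In particular, a collision-free pull is positive with probability at least $\mu_{\min}$. All logarithms are natural.

A sender (she) holds one of $\lceil e^{nR}\rceil$ messages, and a receiver (he) must output it after $n$ rounds. In a *protocol*, every player chooses arms based on her own input and past rewards. We allow private and shared randomness, the use of all $K$ arms, and help from the other players. Define

$$P^*(n,R)=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \max_m\ \mathbb P(\text{output}\ne m\mid m),$$

where the instances are those allowed by Assumption 1.

Let $h$ be the binary entropy and $\mathrm{kl}$ the Bernoulli relative entropy. We label the Z-channel so that input $0$ (collision) always gives output $0$, while input $1$ gives output $1$ with probability $\mu_{\min}$. Put

$$I(p,v)=h(pv)-p\,h(v).$$

For $0<p<1$, this is continuous and strictly increasing in $v$, with $I(p,0)=0$. The capacity is $C_Z=\max_pI(p,\mu_{\min})$, and the sphere-packing exponent is

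$$E_{sp}(R)=\sup_{0<p<1}\ \min\{p\,\mathrm{kl}(v,\mu_{\min}):v\in[0,1],\ I(p,v)\le R\}.\tag{1}$$

It tends to $\kappa$ as $R\downarrow0$. We use one published converse, stated here for this channel.

**Theorem 1** (Nakiboğlu, 2019, Theorem 1, following Augustin). *Let $0<R<C_Z$ and $\delta>0$. For all large $n$, every length-$n$ code for the Z-channel with noiseless feedback and $\lceil e^{nR}\rceil$ messages has average error probability at least $\exp(-n(E_{sp}(R)+\delta))$.*

## 3 The SHADE Algorithm

The sender and receiver use only their two home arms, which we call $0$ and $1$. All other players stay at home. In the *listening phase*, the receiver reduces the possible messages to a short list. In the *search phase*, he identifies the correct one. The sender is never told when the phase changes.

Three ideas are involved. The first is *shadowing*. The receiver tests a guess by copying the sequence that the sender would follow if the guess were right. A correct guess produces collisions, which noise cannot undo. A wrong guess survives only while the arms keep returning zeros.

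The second is *evasion*. A wrong guess still collides about half of the time, and those rounds do not test it. If neither player notices the mismatch, however, almost every collision-free round must have returned two zeros. If one player notices, that player starts to dodge the other. In both cases, each round lost to a collision is made up by an additional zero.

The third is to use *lists as feedback*. The receiver needs one hash value of the message, but he cannot reliably tell the sender which one. The sender therefore answers every query on a short list.

### 3.1 Shared codes

Fix $p,v\in(0,1)$, a rate $0<R<I(p,v)$, and $\epsilon\in(0,p/25)$. Choose integers $L$ and $D$ such that

$$L\ge\max\{\epsilon^{-2},\,(I(p,v)-R)^{-1}\},\qquad D+(D+2)L(L+1)\le\epsilon D^2.\tag{2}$$

These constants do not depend on $n$. Divide the $n$ rounds into $D^2$ blocks of length $\ell$, and set $s=\lceil5\epsilon\ell\rceil$. We assume that $D^2$ divides $n$. Other lengths are handled by leaving a bounded number of rounds unused and starting from a slightly larger $R$.

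Let $\mathbb F$ be a prime field with $n^2\le|\mathbb F|\le2n^2$. There are at most $2^n$ messages, so each message $m$ can be assigned a distinct polynomial $f_m$ over $\mathbb F$ of degree less than $n$.

A *query* is an element of $\mathbb F$. A *state* is a function from a set of at most $L$ queries to $\mathbb F$. Let $\Sigma$ be the set of states, and let $\Theta=\Sigma\sqcup\mathbb F$. Both sets have size polynomial in $n$.

A *partial word* is an element of $\{0,1,*\}^\ell$, and its size is the number of entries other than $*$. Two partial words are *compatible* if they agree wherever both are specified. For a binary word $w$, we write $w[g]$ for $w$ overwritten by the specified entries of $g$.

**Lemma 1.** *For all large $n$, there are partial words $g_\theta$ for $\theta\in\Theta$, words $w_\sigma\in\{0,1\}^\ell$ for $\sigma\in\Sigma$, and codewords $x^m\in\{0,1\}^n$ with the following properties.*

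*(a) Each $g_\theta$ has size at most $2\epsilon\ell$. Every partial word of size $s$ is compatible with $g_\theta$ for at most $L$ values of $\theta$.*

*(b) Every block $x$ of every codeword is balanced, meaning that*

$$\left|\#\{t\le u:x(t)=1,\ w(t)=k\}-pu/2\right|\le\epsilon\ell\tag{3}$$

*for all $u\le\ell$, all $k\in\{0,1\}$, and every $w$ of the form $w_\sigma$ or $w_\sigma\oplus w_{\sigma'}$ with $\sigma\ne\sigma'$.*

*(c) For any set of at least $pvn$ rounds, at most $L$ messages have a codeword equal to $1$ on the whole set.*

### 3.2 One block

In each block, the sender has a state $\sigma$ and the current block $x$ of her codeword. The receiver is either listening or searching. When searching, he has a query $i$, a guessed state $\hat\sigma$, and a guessed word $\hat x$.

Certain pulls are designated as *tests*. The sender, or a searching receiver, is *released* after the round in which that player's $s$-th positive test of the block occurs. Release lasts until the block ends. A listening receiver is never released.

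> **Algorithm 1: Round $t$ of a block**
>
> *Sender.* Choose a control bit $c(t)$ and pull $a(t)=x(t)c(t)$.
> - Before release, set $c(t)=w_\sigma[g_\sigma](t)$. The pull is a test if $x(t)=1$.
> - After release, set $c(t)=g_\sigma(t)$ if this entry is specified. Otherwise, set $c(t)=0$ if $x(t)=0$, and let Evade choose $c(t)$ if $x(t)=1$.
>
> *Listening receiver.* Pull $b(t)=0$. Every pull is a test.
>
> *Searching receiver.*
> - Before release, pull $b(t)=w_{\hat\sigma}[g_i](t)$. The pull is a test if $b(t)=0$ or $\hat x(t)=1$.
> - After release, pull $b(t)=g_i(t)$ if this entry is specified. Otherwise, let Evade choose $b(t)$.

A released player records the *evidence*, a partial word of size $s$. At each of the $s$ positive tests that caused the release, its entry is one minus the arm that the player pulled.

Evade is started afresh at each release. It takes a set $\mathcal H\subseteq\{0,1\}^\ell$ containing the arm sequences that an unreleased partner could follow.

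- For the sender, $\mathcal H$ consists of the all-zero word and all words $w_{\sigma'}[g_\theta]$.
- For the receiver, $\mathcal H$ consists of the entrywise products $x'\cdot w_{\sigma'}[g_{\sigma'}]$. Here $\sigma'\in\Sigma$, and $x'$ is the current block of the codeword of any message on his list (Section 3.3).

> **Algorithm 2: Evade**
>
> Give each word of $\mathcal H$ weight $1$. In each round $t$ in which Evade is called:
> 1. Pull the arm $k$ for which the words with $t$-th entry $k$ have the smaller total weight, breaking ties toward $0$. Let $\rho\le1/2$ be their share of the total weight, with $\rho=0$ if the total is zero.
> 2. The pull is a test if $\rho\ge\epsilon$.
> 3. If the reward is positive, set the weights of those words to zero.
> 4. If the reward is zero, multiply their weights by $1+\epsilon^2$. If this pull was also a test, multiply all other weights by $1-\epsilon^2$.

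### 3.3 Listening phase

The sender follows one rule throughout the protocol. Her initial state is the empty function. She counts the blocks in which she is released, and *updates* at the end of every $D$-th such block. To update, she finds the at most $L$ queries $i'$ for which $g_{i'}$ is compatible with that block's evidence. Her new state is the restriction of $f_m$ to these queries.

The receiver listens until the end of the first block by which he has collected at least $pvn$ positive rewards. He then forms the list $\Lambda$ of messages whose codewords equal $1$ in all those rounds. A positive reward on arm $0$ implies $a(t)=1$ and hence $x(t)=1$. Therefore $m\in\Lambda$, and Lemma 1(c) gives $|\Lambda|\le L$.

### 3.4 Search phase

The receiver fixes a query $i$ at which the polynomials of the messages in $\Lambda$ take distinct values. At most $L^2n<|\mathbb F|$ queries fail this requirement. His candidates are

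$$\mathcal S_0=\{(m',\sigma'):m'\in\Lambda,\ \sigma'\in\Sigma,\ \sigma'(i)\text{ is defined and equals }f_{m'}(i)\}.$$

He maintains a set $\mathcal S$, initially $\mathcal S_0$, and a current guess $(\hat m,\hat\sigma)\in\mathcal S$. In each block, $\hat x$ is the corresponding block of $x^{\hat m}$. After a block in which he is released, he does the following.

1. Delete the current guess from $\mathcal S$. Also delete every pair $(\hat m,\sigma')$ for which $g_{\sigma'}$ is incompatible with his evidence.
2. If $\mathcal S$ is empty, reset it to $\mathcal S_0$.
3. Take the first element of $\mathcal S$, in a fixed order, as the new guess.

After any other block he changes nothing. At time $n$ he outputs $\hat m$, or an arbitrary message if he is still listening.

## 4 Theoretical Analysis

We state the main results first and then analyze their components. The lemmas are proved in the appendices.

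**Theorem 2.** *For all $2\le M\le K$, $\mu_{\min}\in(0,1)$ and $0<R<C_Z$,*

$$\lim_{n\to\infty}-\frac1n\log P^*(n,R)=E_{sp}(R).$$

*SHADE, with suitable parameters, achieves every exponent below this value.*

In particular, $o(\log T)$ bits can be delivered with error probability $1/T$ in $(1+o(1))\log(T)/\kappa$ rounds. A single bit already requires this many rounds (Section 4.4).

Achievability follows from a guarantee that holds for every reward sequence. Call a pull *marked* if it is a collision-free test, made by either player. The players need not know which pulls are marked. Whether a pull is marked is determined by the message and the rewards of earlier rounds.

**Theorem 3.** *For all large $n$, the following holds for every message and every sequence of rewards. If SHADE outputs a wrong message, then at least $(p-24\epsilon)n$ pulls are marked, and at most $(pv+16\epsilon)n$ marked pulls are positive.*

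For comparison, suppose the sender simply played her codeword. This would offer about $pn$ collision-free pulls, and $pvn$ positive ones would yield a short list. Theorem 3 obtains the message itself under essentially the same condition.

**Corollary 1.** *Let $0<\tau<1$ and*

$$0<R<(1+\tau)\log\frac2{1+\tau}+\tau\log\tau.\tag{4}$$

*With suitable parameters and for all large $n$, SHADE decodes correctly whenever at most $\tau n$ collision-free pulls, counted over both players, return zero. The rewards may be chosen by an adversary who knows the message and sees all actions.*

*Proof.* Take $p=(1+\tau)/2$ and $v_0=(1-\tau)/(1+\tau)$. The right side of (4) equals $I(p,v_0)>0$, and $p(1-v_0)=\tau$. Choose $v<v_0$ with $I(p,v)>R$, and then $\epsilon$ with $p(1-v)-40\epsilon>\tau$. By Theorem 3, an error requires more than $\tau n$ marked zeros. ∎

The range $\tau<1$ cannot be enlarged, since $n$ zeros suffice to blind the receiver. One-way Z-channel codes have rate zero for $\tau\ge1/4$ (see Deppe et al., 2020).

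### 4.1 One block

The first lemma shows that an evading player's collisions are matched by marked zeros.

**Lemma 2.** *Suppose that $\log|\mathcal H|\le\epsilon^3\ell$ and that the partner follows a word of $\mathcal H$. Among the rounds played by Evade, let $C$ count collisions, $Z$ marked pulls with zero reward, and $G$ marked pulls with positive reward. Then*

$$C\le Z+3\epsilon\ell,\qquad G\le2\epsilon\ell.$$

The size condition holds for large $n$, because $\log|\mathcal H|=O(\log n)$. The next lemma shows that evidence is sound and that a correct guess is never disturbed.

**Lemma 3.** *Consider a block with a searching receiver.*

*(a) If the sender is released, her evidence is compatible with $g_i$.*

*(b) If $\hat x=x$ and the receiver is released, his evidence is compatible with $g_\sigma$.*

*(c) If $\hat x=x$ and $\hat\sigma=\sigma$, neither player is released.*

The central estimate is the following.

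**Lemma 4.** *Let $x$ and $\hat x$ be balanced. Consider a listening block, or a search block in which $\hat\sigma\ne\sigma$ and at most one player is released. The block contains at least $(p-23\epsilon)\ell$ marked pulls. Apart from the pulls of a listening receiver, at most $13\epsilon\ell$ of them are positive.*

### 4.2 Search phase

Suppose that $\hat\sigma=\sigma$ in a search block. The sender's state is always a restriction of $f_m$, so

$$f_{\hat m}(i)=\hat\sigma(i)=\sigma(i)=f_m(i).$$

The choice of $i$ gives $\hat m=m$. By Lemma 3(c), neither the state nor the guess ever changes again, and the output is correct.

An error therefore implies $\hat\sigma\ne\sigma$ in every search block. It remains to count the blocks that Lemma 4 does not cover.

**Lemma 5.** *There are at most $D+(D+2)L(L+1)\le\epsilon D^2$ search blocks in which both players are released.*

### 4.3 Overall error probability

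*Proof of Theorem 3.* On an error, Lemma 4 applies to at least $(1-\epsilon)D^2$ blocks. Hence there are at least

$$(1-\epsilon)(p-23\epsilon)n\ge(p-24\epsilon)n$$

marked pulls. The listening receiver obtains at most $pvn+\ell\le(pv+\epsilon)n$ positive rewards. The other positive marked pulls number at most $13\epsilon n$ in the blocks covered by Lemma 4, and at most $2\ell\cdot\epsilon D^2=2\epsilon n$ in the remaining blocks. ∎

**Lemma 6.** *Under Assumption 1, suppose that some collision-free pulls are selected, each based only on the inputs and the rewards of earlier rounds. Let $0<G_0<\mu_{\min}N_0$. The probability that at least $N_0$ pulls are selected and at most $G_0$ selected pulls are positive is at most $\exp(-N_0\,\mathrm{kl}(G_0/N_0,\mu_{\min}))$.*

*Proof of achievability in Theorem 2.* Values of $p$ with $I(p,\mu_{\min})\le R$ contribute zero to (1). For any other $p$, let $v_0<\mu_{\min}$ solve $I(p,v_0)=R$. The inner minimum in (1) is then $p\,\mathrm{kl}(v_0,\mu_{\min})$.

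Run SHADE with $v\in(v_0,\mu_{\min})$ and small $\epsilon$. By Theorem 3 and Lemma 6, uniformly over instances and messages, its exponent is at least

$$(p-24\epsilon)\,\mathrm{kl}\!\left(\frac{pv+16\epsilon}{p-24\epsilon},\mu_{\min}\right).$$

Let $\epsilon\downarrow0$ and $v\downarrow v_0$, and take the supremum over $p$. ∎

### 4.4 Converse

*Proof of the converse in Theorem 2.* Let all arms be Bernoulli with mean $\mu_{\min}$. Collision-free players occupy distinct arms. We may therefore generate the game from independent Bernoulli variables $\xi^j_t$ of that mean, with player $j$ receiving $\xi^j_t$ when she is collision-free.

Condition on the protocol's randomness and on all $\xi^j_t$ except the receiver's. By induction on $t$, every action in round $t$ is now a function of the message and the receiver's earlier rewards. So is the indicator that the receiver is collision-free. This indicator is thus the input of a Z-channel code with noiseless feedback, whose output is the receiver's reward. Apply Theorem 1 and average over the conditioning. ∎

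The same representation gives two further bounds.

First, with probability $q^n$ all the receiver's $\xi$ variables vanish, and his view is then independent of the message. Even one bit therefore has error probability at least $q^n/2$.

Second, suppose that a sender on two arms ignores her rewards and plays fixed codewords. At any positive rate, Plotkin's bound gives two codewords at distance $d\le(1/2+o(1))n$. They are indistinguishable when the receiver's $\xi$ variables vanish in those $d$ rounds. The exponent is then at most $\kappa/2$, however the receiver adapts. The sender's use of her own rewards in SHADE is thus necessary.

## 5 Algorithm Enhancement

A communication phase of an MP-MAB algorithm involves all players. Sending their messages one after another would divide the exponent by the number of transmissions. Since a correct guess in SHADE is never lost, the transmissions can instead share one deadline.

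**Theorem 4.** *Fix $2\le M\le K$, and let each player hold $Q=o(n)$ bits, with $Q\ge1$. There is a deterministic $n$-round protocol after which every player outputs all $M$ inputs correctly, except with probability at most*

$$\exp\left(-n\left(\frac{\lfloor M/2\rfloor}{M}\,\kappa-o(1)\right)\right).$$

*No protocol has a worst-case exponent larger than $\kappa$.*

The players form a ring in which each shadows her predecessor. Inputs are collected on one lap and distributed on a second, and both laps run concurrently. Appendix B.6 gives the protocol and its proof.

For fixed problem parameters, the players can thus share all their quantized sample means, with error probability $1/T$, in

$$\left(\frac{M}{\lfloor M/2\rfloor}+o(1)\right)\frac{\log T}{\kappa}$$

rounds. The leading factor is $2$ for even $M$ and at most $3$ in general. Each player can then compute the accepted and rejected arms herself. By comparison, the first communication phase of EC-SIC sends at least $(M-1)K$ separate codewords, each of which needs $(1-o(1))\log(T)/\kappa$ rounds or more.

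## 6 Related Work

**No-sensing MP-MAB.** Regret bounds for the stochastic model were given by Lugosi and Mehrabian (2018), Boursier and Perchet (2019), Shi et al. (2020), Huang et al. (2022) and Pacchiano et al. (2023). Adversarial rewards are treated by Shi and Shen (2021b) and Gan (2026). Our results concern the fixed-deadline communication problem inside such algorithms, and we do not claim a new order of regret.

The closest works are those that derive error exponents. Shi et al. (2020) introduced the Z-channel formulation, including the use of $1-\mu_{\min}$ as the worst-case crossover probability. Their text evaluates $E_r$ at capacity, where it vanishes, so we read their bound at a rate below capacity. Zhang et al. (2025, 2026b) derive random coding exponents for simultaneous two-way transmission. Their bounds also handle very unequal arms, which ours do not exploit. For equal arms, Theorem 4 at least doubles the exponent in Corollary 3 of Zhang et al. (2026b). Zhang et al. (2026a) study the exponent of symmetry breaking, a task that precedes ours.

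**Coding with feedback.** List decoding goes back to Elias (1957), and it is classical that large lists approach the sphere-packing exponent (see Gallager, 1968). Shrinking a list through noiseless feedback appears in Ahlswede (1973). Having the receiver name a separating hash follows Orlitsky (1990) and Haeupler et al. (2015). The rate (4), and the use of incorruptible collision symbols to end a search, appear in the noiseless-feedback scheme of Deppe et al. (2020). For recent work on reliability with noiseless feedback, see arXiv:2612.28071.

With noisy feedback, Burnashev and Yamamoto (2010) improve the exponent of the binary symmetric channel when the feedback noise is small. Asadi and Devroye (2017) study zero-error codes of variable length. Gupta et al. (2022) combine list decoding with corruptible feedback for erasures. Evade is a variant of the weighted majority method of Littlestone and Warmuth (1994). The use of one deadline for several hops is in the spirit of Ling and Scarlett (2021).

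The new step here is the release-and-evade mechanism with its accounting in Lemma 4. It lets data and feedback share the same pulls with no loss in the exponent.

## 7 Conclusion

We determined the reliability function of implicit communication in the no-sensing model. It equals the sphere-packing exponent of the Z-channel at all rates, so the players' own rewards are as useful as a noiseless feedback link. The protocol also tolerates adversarial zeros and extends to a full exchange among all players.

The results are asymptotic, and the constants in (2) are large. Theorem 2 is exact for the worst case under Assumption 1 and for identical Bernoulli arms. It does not determine the exponent of each instance with unequal means. We also do not know whether the factor $\lfloor M/2\rfloor/M$ in Theorem 4 is necessary.

# Supplementary Material

## A Codes for the SHADE Algorithm

We prove Lemma 1. The only property of $\Theta$ that we use is $\log|\Theta|=o(\ell)$.

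**Part (a).** Draw all entries of all $g_\theta$ independently, equal to $0$ or $1$ with probability $\epsilon/2$ each, and to $*$ otherwise. By Hoeffding's inequality and a union bound, all sizes are at most $2\epsilon\ell$ with probability tending to one.

A fixed partial word of size $s$ is compatible with $g_\theta$ with probability $(1-\epsilon/2)^s\le e^{-5\epsilon^2\ell/2}$. The probability that some partial word of size $s$ is compatible with $L+1$ of the $g_\theta$ is therefore at most

$$3^\ell\left(|\Theta|e^{-5\epsilon^2\ell/2}\right)^{L+1}.$$

This tends to zero because $L\epsilon^2\ge1$ and $5/2>\log3$.

**Part (b).** Draw the $w_\sigma$ independently and uniformly. Each word $w$ appearing in (3) is then uniform. By Hoeffding's inequality and a union bound, we can fix these words so that

$$\left|\#\{t\le u:w(t)=k\}-u/2\right|\le\epsilon\ell/2\tag{5}$$

for all such $w$, $u$ and $k$.

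Now take a uniform word of length $n$ and weight $\lfloor pn\rfloor$. Consider any set $\{t\le u:w(t)=k\}$ inside any block. By Hoeffding's inequality for sampling without replacement, the number of ones in this set is within $\epsilon\ell/2$ of $p$ times its size, except with probability $e^{-\Omega(\ell)}$. There are $e^{o(\ell)}$ such sets. Hence, for large $n$, at least half of the words of this weight satisfy (3) in every block. Draw the codewords independently and uniformly from those words.

**Part (c).** Let $y=\lceil pvn\rceil$. A codeword equals $1$ on a fixed set of $y$ rounds with probability at most

$$2\binom{\lfloor pn\rfloor}{y}\Big/\binom ny=e^{-nI(p,v)+o(n)}.$$

Property (c) therefore fails with probability at most

$$2^n\exp\big(-(L+1)n(I(p,v)-R)+o(n)\big),$$

which tends to zero by (2). ∎

## B Proofs for the Error Analysis

### B.1 Proof for Lemma 2

Put $\eta=\epsilon^2$. The weight of the partner's word is multiplied by $1+\eta$ at each collision and by $1-\eta$ at each marked zero. It is otherwise unchanged, since a positive reward means that the partner is on the other arm.

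The total weight changes by the following factors.

| Pull | Zero reward | Positive reward |
|---|---|---|
| Test | $1+\eta(2\rho-1)\le1$ | $1-\rho\le1-\epsilon$ |
| Not a test | $1+\eta\rho\le1+\epsilon^3$ | $1-\rho\le1$ |

The positive tests are exactly the positive marked pulls. Hence

$$(1+\eta)^C(1-\eta)^Z\le|\mathcal H|(1+\epsilon^3)^\ell(1-\epsilon)^G.$$

Take logarithms, and use $\log(1\pm\eta)\ge\pm\eta-\eta^2$ and $C+Z\le\ell$. This gives

$$\epsilon^2(C-Z)+\epsilon G\le2\epsilon^3\ell+\epsilon^4\ell\le3\epsilon^3\ell.$$

Consequently $C\le Z+3\epsilon\ell$ and $G\le\epsilon Z+3\epsilon^2\ell\le2\epsilon\ell$. ∎

### B.2 Proof for Lemma 3

Both before and after release, $c$ agrees with the specified entries of $g_\sigma$, and $b$ agrees with those of $g_i$.

At a positive test of the unreleased sender, $x(t)=1$ and $c(t)=a(t)=1-b(t)$. Her evidence therefore consists of entries of $b$, which proves (a).

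Now let $\hat x=x$, and consider a positive test of the unreleased receiver. If $b(t)=0$, then $a(t)=1$, so $c(t)=1$. If $b(t)=1$, then $x(t)=1$ and $a(t)=0$, so $c(t)=0$. In both cases $c(t)=1-b(t)$. His evidence therefore consists of entries of $c$, which proves (b).

For (c), we have just shown that a positive test of either unreleased player requires $c(t)\ne b(t)$. Up to and including the round of the first release, these sequences are $w_\sigma[g_\sigma]$ and $w_\sigma[g_i]$. They differ in at most $4\epsilon\ell<s$ rounds, so a first release cannot occur. ∎

### B.3 Proof for Lemma 4

Let $\mathrm{Col}(u)$ count the collision rounds $t\le u$ with $x(t)=1$. Let $N_P(u)$ count the marked pulls of player $P$ in rounds $t\le u$.

*Step 1. If $P$ plays rounds $1,\dots,u$ unreleased, then*

$$N_P(u)\ge pu-\mathrm{Col}(u)-4\epsilon\ell.\tag{6}$$

For the sender, and for a listening receiver, every round with $x(t)=1$ is a test. By (3), there are at least $pu-2\epsilon\ell$ such rounds, and exactly $\mathrm{Col}(u)$ of them are collisions.

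For a searching receiver, consider

$$U=\{t\le u:b(t)=0,\ x(t)=1\}\ \cup\ \{t\le u:b(t)=1,\ \hat x(t)=1\}.$$

Every round of $U$ is a test. Apply (3) to $x$ and to $\hat x$, with $w=w_{\hat\sigma}$. Since $b$ differs from $w_{\hat\sigma}$ in at most $2\epsilon\ell$ of the first $u$ rounds, we get $|U|\ge pu-4\epsilon\ell$. A collision in the second part of $U$ has $a(t)=1$, and hence $x(t)=1$. Thus every collision in $U$ is counted by $\mathrm{Col}(u)$, which proves (6).

*Step 2. If both players play rounds $1,\dots,u$ unreleased, then*

$$\mathrm{Col}(u)\le pu/2+5\epsilon\ell.\tag{7}$$

A collision with $x(t)=1$ means that $c(t)=b(t)$. Outside at most $4\epsilon\ell$ overwritten positions, this means $w_\sigma(t)=0$ in a listening block, and $(w_\sigma\oplus w_{\hat\sigma})(t)=0$ in a search block. In the latter case $\hat\sigma\ne\sigma$, so (3) applies in both cases and gives (7).

*Step 3. Adding the two players.* Let $P$ be a player who is never released in the block, and let $P'$ be the other. Let $u$ be the round after which $P'$ is released, with $u=\ell$ if there is none. By (6) and (7),

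$$N_{P'}(u)\ge\mathrm{Col}(u)-14\epsilon\ell.$$

The arm sequence of $P$ belongs to the set $\mathcal H$ used by $P'$. Among the rounds $t>u$ with $x(t)=1$, all but at most $2\epsilon\ell$ are played by $P'$ using Evade. Lemma 2 therefore gives

$$N_{P'}(\ell)-N_{P'}(u)\ge\mathrm{Col}(\ell)-\mathrm{Col}(u)-5\epsilon\ell.$$

Thus $N_{P'}(\ell)\ge\mathrm{Col}(\ell)-19\epsilon\ell$. Adding (6) for $P$ at time $\ell$ cancels the collision count:

$$N_P(\ell)+N_{P'}(\ell)\ge(p-23\epsilon)\ell.$$

Finally, each player other than a listening receiver has at most $s$ positive tests before release. By Lemma 2, Evade adds at most $2\epsilon\ell$. The total is at most $2s+2\epsilon\ell\le13\epsilon\ell$ for large $\ell$. ∎

### B.4 Proof for Lemma 5

Let $B$ be the first search block at whose end the sender updates. She is released in at most $D$ search blocks up to and including $B$. If $B$ does not exist, she is released in fewer than $D$ search blocks, and we are done.

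By Lemma 3(a), every state $\sigma$ that she uses after $B$ is defined at $i$. Therefore $(m,\sigma)\in\mathcal S_0$ for each such state.

Divide the search blocks into *sweeps*, ending a sweep whenever $\mathcal S$ is reset. Fix a sweep and a message $m'\in\Lambda$. By Lemma 1(a), the receiver's first release with $\hat m=m'$ leaves at most $L$ candidates with message $m'$. Each later release with $\hat m=m'$ deletes at least one of them. A sweep thus contains at most $L(L+1)$ releases of the receiver.

In a block where the sender's state is $\sigma$, the pair $(m,\sigma)$ cannot be deleted. If it is the current guess, there is no release, by Lemma 3(c). Otherwise, its deletion would require $\hat m=m$ and evidence incompatible with $g_\sigma$, contrary to Lemma 3(b).

It follows that every sweep that starts after $B$ and ends in a reset contains an update by the sender. She makes at most $D$ updates in the $D^2$ blocks. Counting also the sweep that contains $B$ and a final unfinished sweep, at most $D+2$ sweeps include blocks after $B$. The receiver is therefore released at most $(D+2)L(L+1)$ times after $B$. ∎

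### B.5 Proof for Lemma 6

Let $N_t$ and $G_t$ count the selected pulls and the positive selected pulls up to round $t$. For $\lambda\in(0,1)$, put $\phi=1-\mu_{\min}+\mu_{\min}\lambda<1$.

Pulls selected in the same round are on distinct arms. Given the past, they are independent, and each is positive with probability at least $\mu_{\min}$. Hence $\lambda^{G_t}\phi^{-N_t}$ is a nonnegative supermartingale with initial value $1$.

On the event in question, its final value is at least $\lambda^{G_0}\phi^{-N_0}$. Markov's inequality bounds the probability by $\lambda^{-G_0}\phi^{N_0}$. Minimizing over $\lambda$ gives the claim. ∎

### B.6 Proof for Theorem 4

The upper bound on the exponent is the one-bit bound of Section 4.4. We now construct the protocol.

**Codes.** Let $m_j$ be the input of player $j$, and put $V=(\{0,1\}^Q)^M$. Use Algorithm 1 with state set $\Sigma=V\times V$, a single fixed query, $p=1$, and the all-one word as the only possible $x$ and $\hat x$. Fix $\epsilon<1/25$ and $L=\lceil\epsilon^{-2}\rceil$. Choose a multiple $D$ of $\lfloor M/2\rfloor$ such that

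$$2M+L+1\le\epsilon D.$$

The block length $\ell$ will be proportional to $n$, so $\log|\Theta|=o(\ell)$. Appendix A therefore provides Lemma 1(a) and (5). By (5), the all-one word is balanced for $p=1$. Also $\log|\mathcal H|=o(\ell)$. Lemmas 2–4 thus apply with the same proofs.

**Schedule.** Link $j$ goes from player $j$ to player $j+1$, modulo $M$, and uses their two home arms. In slot $r$, the disjoint links

$$r,\ r+2,\ \dots,\ r+2(\lfloor M/2\rfloor-1)$$

each run one block, and an unmatched player stays at home. An *epoch* consists of $DM/\lfloor M/2\rfloor$ slots and gives every link $D$ blocks. We run $D$ epochs, with $\ell$ as large as $n$ permits. Each link is then active for

$$n_0=D^2\ell=\frac{\lfloor M/2\rfloor}{M}\,n-O(1)$$

rounds.

**States and guesses.** Player $j$ keeps a guess $(\hat\alpha_j,\hat\beta_j)\in\Sigma$ of her predecessor's state, initially arbitrary. At the start of each epoch, she fixes her own state $(\alpha_j,\beta_j)$ for that epoch.

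- Player $1$ sets $\alpha_1=(m_1,0,\dots,0)$ and $\beta_1=\hat\alpha_1$.
- Player $j\ge2$ obtains $\alpha_j$ by replacing coordinate $j$ of $\hat\alpha_j$ with $m_j$, and sets $\beta_j=\hat\beta_j$.

She also resets her candidate set to $\Sigma$, while keeping her guess.

After a block in which she is released as a receiver, she deletes her guess and every $\sigma'$ for which $g_{\sigma'}$ is incompatible with her evidence. She then chooses a remaining candidate, keeping the same first component if possible. By Lemma 3, her predecessor's state is never deleted. By Lemma 1(a), she is released as a receiver at most $L+1$ times per epoch.

At the end, player $1$ outputs $\hat\alpha_1$, and each player $j\ge2$ outputs $\hat\beta_j$.

**Progress is never lost.** Order the $2M-1$ variables

$$\hat\alpha_2,\dots,\hat\alpha_M,\ \hat\alpha_1,\ \hat\beta_2,\dots,\hat\beta_M.$$

For $j\ge2$, call $\hat\alpha_j$ correct if it equals $(m_1,\dots,m_{j-1},0,\dots,0)$. Call each other variable correct if it equals $(m_1,\dots,m_M)$.

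Suppose that, at the start of an epoch, the longest correct prefix of this list has length $J$. Then, for each of the first $\min\{J+1,2M-1\}$ variables, the corresponding component of the predecessor's state has the correct value throughout the epoch.

The first $J$ variables remain correct during the epoch. For an $\hat\alpha_j$ among them, the predecessor's state is always an available candidate with the same first component. For a $\hat\beta_j$ among them, both components of the guess equal the predecessor's state, so Lemma 3(c) prevents a release.

If $J<2M-1$, call the link into the owner of variable $J+1$ *critical* for this epoch. If the guess equals the sender's state in any block of the critical link, it stays equal for the rest of the epoch, and $J$ increases.

**Error probability.** Select only the marked pulls on critical links. This selection depends only on the inputs and earlier rewards.

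If some output is wrong, then $J<2M-1$ throughout, so every epoch has a critical link. In all but at most $2M$ epochs, its guess differs from the sender's state in all $D$ blocks. Among the $D^2$ critical blocks, Lemma 4 therefore applies to all but

$$2MD+D(L+1)\le\epsilon D^2.$$

As in the proof of Theorem 3, at least $(1-24\epsilon)n_0$ pulls are selected, and at most $15\epsilon n_0$ of them are positive. For small $\epsilon$, Lemma 6 bounds the error probability by

$$\exp\left(-(1-24\epsilon)\,n_0\,\mathrm{kl}\!\left(\frac{15\epsilon}{1-24\epsilon},\mu_{\min}\right)\right).$$

Since $\mathrm{kl}(0,\mu_{\min})=\kappa$, letting $\epsilon$ tend to zero sufficiently slowly with $n$ completes the proof. ∎
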